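# Fair and Efficient Combinatorial Assignment with General Preferences Requires Exponential Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A university has $m$ courses to divide among students who may rank bundles in any way. Serial dictatorship is efficient and asks each student one question, but it is very unfair ex post. Approximate competitive equilibrium from equal incomes is nearly efficient and bounds envy by one course, but it takes rankings of all bundles as input. This paper shows that no mechanism has both advantages. With at least $m^8$ students, any interactive, randomized mechanism that is Pareto efficient up to $m$ seats per course and bounds every student's envy by $k$ courses must elicit $2^{\Omega(m/k)}$ bits in the worst case. An efficient mechanism with polynomial communication can therefore improve on the worst-case envy bound of serial dictatorship by at most a logarithmic factor. Paired serial dictatorship faces a similar obstacle: with a continuum of students, two signals and two dorms, finding an equilibrium to within a small constant times $1/m$ takes $2^{\Omega(m)}$ bits in the worst case. In contrast, maximin shares can be combined with the same efficiency guarantee using polynomial communication.

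**Keywords**: Combinatorial Allocation, Serial Dictatorship, Envy, Communication Complexity.

**JEL Codes**: D47, D63, D83.

## 1 Introduction

Two mechanisms anchor the theory of assigning bundles without money. Under serial dictatorship, students take turns choosing their favorite available schedule. The outcome is Pareto efficient and each student names a single bundle, but early students may take everything worth having. Under approximate competitive equilibrium from equal incomes (CEEI), students buy courses with nearly equal budgets of artificial currency (Budish, 2011). The outcome is efficient after a small adjustment of capacities, and any envy disappears once one course is removed from the envied bundle. However, the mechanism's input is a ranking of exponentially many bundles.

Gao (2025) asks whether an efficient mechanism can be as fair as CEEI and as simple as serial dictatorship. His proposal, *paired serial dictatorship*, lets students use a short signal to trade priority for courses against priority for dorms. He shows that an equilibrium is efficient and envy-free whenever its allocation is deterministic. There is reason to hope for an unconditional answer. Allocations with the guarantees of approximate CEEI always exist, and a list of prices is enough to verify one. A designer might therefore expect to find one through well-chosen questions.

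This paper shows that, for general preferences, the answer is no. Suppose there are $m$ courses and at least $m^8$ students. The designer may ask any questions, adapt them to earlier answers, randomize, and compute without limit. Students answer truthfully, and each capacity may be changed by $m$ seats. Even so, finding an efficient allocation in which envy is bounded by $k$ courses requires $2^{\Omega(m/k)}$ bits in the worst case (Theorem 1).

For $k=1$, this matches the cost of collecting complete rankings from $m^8$ students, up to the constant in the exponent. At the other extreme, an efficient mechanism with polynomial communication cannot guarantee an envy bound of $o(m/\log m)$ courses. Serial dictatorship already guarantees $m$.

Two further results locate the difficulty. First, it is specific to envy: maximin shares can be combined with the same efficiency guarantee at polynomial cost (Proposition 2). Second, short reports can leave the burden with students who must find an equilibrium. Gao (2025) leaves open whether paired serial dictatorship is simple to learn. In his continuum model with general course preferences, finding an approximate equilibrium takes exponential communication in the worst case, even with two signals and two dorms (Theorem 2).

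After an example, Section 2 discusses earlier work and Section 3 sets up the model. Section 4 presents the main theorem, Section 5 turns to learning, and Section 6 concludes. Appendix A constructs the economies behind Theorem 1, and Appendix B contains the remaining proofs.

### 1.1 A Motivating Example

Suppose there are many minor courses, which we call *tokens*, each worth one unit to everybody. There is also a laboratory course, and each valuation $0,1,\dots,100$ for it is held by some student. Consider an envy-free allocation in which some of these students get the laboratory, and the others hold $1000$ tokens each. Those who get it must all hold the same number of tokens, say $1000-p$. Moreover, $p$ must lie between the highest valuation of an excluded student and the lowest valuation of an admitted one. Fairness has put a price on the laboratory, although the mechanism need not use prices.

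Now suppose one of the admitted students, Eve, also wants a seminar, but only in combination with at least $950$ tokens. If $p>50$, she cannot have that many tokens without being envied, so the seminar is useless to her. If $p$ is small, she competes for it. Scarcity of the laboratory thus makes the seminar less scarce.

Efficiency alone creates no such link, since Eve could simply choose first. With fairness, these links can be joined into loops, and the designer must find a pattern of scarcity that reproduces itself. Our proof shows that such loops can encode any Lipschitz fixed-point problem, even when both requirements hold only approximately.

## 2 Related Literature

Budish (2011) establishes the guarantees studied here, and Nguyen, Teytelboym and Vardi (2025) combine guarantees of this kind with ex-ante ones. Implementations limit elicitation by restricting the reporting language (Budish et al., 2017) or by choosing questions adaptively (Soumalias et al., 2024). Drafts (Budish and Cantillon, 2012) and paired serial dictatorship (Gao, 2025) avoid prices altogether. Theorem 1 limits what any of these approaches can guarantee.

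The closest results concern computation. Othman, Papadimitriou and Rubinstein (2016) prove that computing an approximate CEEI is PPAD-complete. Tröbst and Vazirani (2024) prove PPAD-hardness for ex-ante envy-free and efficient lotteries with unit demand. In both papers preferences have short descriptions, so elicitation is easy. Our bound concerns elicitation, needs no complexity assumption, and covers every way of reaching the ex-post guarantees.

We borrow two ideas from these papers. Tröbst and Vazirani use chains of similar agents to turn envy-freeness into equality of budgets, following the logic of continuum economies (Zhou, 1992). Our "ladders" adapt this idea to indivisible courses and approximate envy. Our "relays" serve the same purpose as the course-size amplifier of Othman, Papadimitriou and Rubinstein, though they amplify by an arbitrary factor in one step.

Exponential communication bounds are known for efficient combinatorial allocation (Nisan and Segal, 2006; Segal, 2007), for deciding whether an envy-free allocation exists (Plaut and Roughgarden, 2020), and for envy-free and efficient lotteries (Cole and Tao, 2021). These results insist on exact feasibility and do not cover the capacity adjustments that approximate CEEI allows. Papadimitriou and Yannakakis (2010) bound the speed of price-adjustment processes, whereas we allow arbitrary messages and do not ask for prices.

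Our source of hardness is the fixed-point lower bound of Ganor, Karthik and Pálvölgyi (2021). It builds on Roughgarden and Weinstein (2016), Babichenko and Rubinstein (2017), and Göös and Rubinstein (2018). Reading communication bounds as limits on learning follows Hart and Mansour (2010).

## 3 Model

There are $N$ students and a set $\mathcal C$ of $m$ courses. Course $c$ has a publicly known integer capacity $q_c$. Student $i$ privately knows her strict ranking $\succ_i$ of the subsets of $\mathcal C$. An allocation gives each student a bundle $C_i\subseteq\mathcal C$. This is a finite version of the environment in Gao (2025) with one dorm that has room for everyone, so we suppress dorms for now.

**Definition 1.** An allocation is **nearly efficient** if there are integer capacities $q'$, with $|q'_c-q_c|\le m$ for all $c$, under which it is feasible and Pareto efficient.

**Definition 2.** An allocation **bounds envy by $k$ courses** if for all students $i,j$ there is a set $D\subseteq C_j$ with $|D|\le k$ such that $C_i\succeq_i C_j\setminus D$.

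A *mechanism* proceeds as follows:

1. Nature draws public random coins.
2. Based on the coins and all earlier answers, the designer either stops or asks some student a yes-or-no question about her preferences. The student answers truthfully, and this step repeats.
3. On stopping, the designer announces an allocation.

The *cost* of a mechanism is the largest number of answers it ever collects. Rankings, cardinal reports, signals and choices from menus can all be encoded this way. The designer's own messages and computations are free.

**Proposition 1 (Benchmarks).**

1. *Serial dictatorship is efficient, bounds envy by $m$ courses, and costs at most $Nm$.*
2. *(Budish, 2011.) A nearly efficient allocation that bounds envy by one course always exists. It can be found at cost $Nm2^m$.*
3. *Some such allocation has a certificate, of length polynomial in $N$ and $m$, that the students can verify by each consulting only her own preferences.*

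Fairness alone is also cheap: for monotone preferences, all courses can be allocated with envy bounded by one course after polynomially many comparisons when each course has one seat (Lipton et al., 2004). Part 3 shows that verifying fairness and efficiency together is cheap. Lower bounds based on the length of certificates, such as those of Nisan and Segal (2006), therefore cannot settle the cost of finding the allocation.

## 4 Fairness and Efficiency

### 4.1 Bounded Envy

**Theorem 1 (The Cost of Bounding Envy).** *There is a constant $a>0$ such that, for all integers $k\ge1$, $m\ge k/a$ and $N\ge m^8$, some capacity vector has the following property. If a mechanism returns, at every preference profile and with probability at least $2/3$, a nearly efficient allocation that bounds envy by $k$ courses, then its cost is at least*

$$2^{am/k}.$$

The proof starts from a map $F:[0,1]^n\to[0,1]^n$, with $n$ of order $m/k$, whose coordinates are known to different students. A point $x$ is recorded in which courses are scarce. Students called *readers* value the courses that are not scarce according to a coordinate of $F(x)$. Fairness makes their welfare track this value, and their welfare determines whether they compete for certain other courses.

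Readers must be few, or their own enrollment would change the pattern they read. Their decisions are therefore passed to larger groups called *relays*, who respond as Eve does in the example. Relays are numerous enough to determine which courses are scarce. Every fair and nearly efficient allocation then reveals an approximate fixed point of $F$.

**Corollary 1.** *Let $k,d\ge1$, $m\ge2$ and $N=m^8$. If the guarantee in Theorem 1 can be met for all capacities at cost at most $(Nm)^d$, then $k\ge am/(9d\log_2 m)$.*

Indeed, either $k>am$ or $2^{am/k}\le m^{9d}$.

The economies in the proof have only $O(m)$ distinct preferences, and the bound holds even if one representative speaks for each group of identical students. The proof also applies to monotone preferences with ties allowed. Finally, it survives the addition of any dorm market in which dorm utilities are small relative to course utilities; the remark after the proof gives the range.

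### 4.2 Maximin Shares

Budish (2011) also measures fairness by shares. Suppose student $i$ divides the available seats into $N$ bundles and receives the one she likes least. Her *maximin share* is the best bundle she can secure this way.

**Proposition 2 (Shares Are Cheap).** *There is a deterministic mechanism, with cost polynomial in $N$ and $m$, that returns a nearly efficient allocation in which every student weakly prefers her bundle to her maximin share.*

The proof is an application of linear programming with demand queries, as in Nisan and Segal (2006). A share is a threshold that each student can compute alone, and Pareto improvements preserve it. An envy constraint moves with other students' bundles, so a Pareto improvement can violate it.

## 5 Learning

A game with short reports cannot evade Theorem 1 if its equilibrium must be learned. Suppose all equilibrium outcomes of some game are nearly efficient and bound envy by one course. Consider any adjustment process in which students act on their own preferences and the public history, and each round reveals polynomially many bits. Running the process for a fixed number of rounds is a mechanism. With $N=m^8$, the process therefore needs $2^{\Omega(m)}$ rounds in the worst case to be at equilibrium with probability $2/3$.

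This argument does not apply to paired serial dictatorship, whose equilibria need not have these guarantees. We study it directly in the continuum model of Gao (2025).

A unit mass of students is divided into finitely many cohorts of known sizes. Each cohort privately knows its utility $v(C)+w(d)\in[0,1]$ from courses $C$ and dorm $d$. Students send the signal High or Low. High students choose courses first, Low students choose dorms first, and ties are broken uniformly at random.

A *profile* lists the fraction of each cohort that sends High. It is a *$\delta$-equilibrium* if every signal that a cohort uses gives it expected utility within $\delta$ of its best signal. Procedures for finding a profile, and their costs, are defined as in Section 3, with one representative answering for each cohort.

**Theorem 2 (The Cost of Learning).** *There is a constant $a'>0$ such that, for all sufficiently large $m$, the following holds. Any procedure that finds an $(a'/m)$-equilibrium of paired serial dictatorship with probability at least $2/3$, in every economy with $m$ courses, two dorms, two signals and at most $m$ cohorts, has cost at least $2^{a'm}$.*

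The value of sending Low depends on which courses remain late in the course market. That set records how every cohort has divided itself between the signals, and a combinatorial utility function can respond to this record in any Lipschitz way. An equilibrium is then a fixed point of a map that no single cohort knows. The result is consistent with the fast convergence in Gao's simulations, which use additive preferences.

## 6 Conclusion

With general preferences, exponential elicitation is a consequence of the fairness and efficiency guarantees of approximate CEEI, whatever mechanism delivers them. A designer who needs polynomial communication must restrict preferences, weaken a guarantee, or accept failure at some profiles. Replacing bounded envy with maximin shares is one relaxation that works.

Our lower bounds are worst-case results. They use complementarities and bundles containing a constant fraction of all courses. Some richness is necessary, since additive preferences with bounded precision, and preferences over schedules of bounded size, can be reported in full.

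Several questions remain. First, does the bound persist when courses are substitutes? Second, how few students suffice? We have not tried to optimize the requirement $N\ge m^8$. Third, the exponent in Theorem 1 has the right order for constant $k$, but the cost could be higher than our bound when $k$ grows. In particular, we do not know whether polynomial communication can guarantee near efficiency together with envy bounded by $o(m)$ courses.

## Appendix A: Fixed Points and the Hard Economies

Throughout, $\|\cdot\|$ is the maximum norm, Lipschitz constants refer to this norm, and $y^+=\max\{y,0\}$. For prices $p$, write $p(S)=\sum_{c\in S}p_c$.

**Result** (Ganor, Karthik and Pálvölgyi, 2021, Corollary 1.3(2) for the maximum norm). *There are constants $\lambda,\varepsilon,a_0>0$ such that the following holds for all large even $n$. Alice knows the first $n/2$ coordinate functions of a $\lambda$-Lipschitz map $F:[0,1]^n\to[0,1]^n$, and Bob knows the others. Any randomized protocol that finds $x$ with $\|F(x)-x\|\le\varepsilon$, with probability at least $2/3$ for every such $F$, exchanges at least $2^{a_0n}$ bits in the worst case.*

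We may assume $\lambda\ge1$ and $\varepsilon\le1$. Fix an integer $K\ge200(\lambda+1)^2/\varepsilon$. This is an absolute constant.

### Recording a point in a bundle

Both constructions use $2n$ disjoint groups of *indicator* courses. The groups have equal size and are indexed by $\ell\in\{1,\dots,n\}$ and $\sigma\in\{+1,-1\}$. Let $\alpha_{\ell,\sigma}(S)$ be the fraction of group $(\ell,\sigma)$ contained in $S$.

For $x\in[0,1]^n$, put $x_{\ell,+1}=x_\ell$ and $x_{\ell,-1}=1-x_\ell$. Say that $S$ *records $x$ within $\xi$* if $|\alpha_{\ell,\sigma}(S)-x_{\ell,\sigma}|\le\xi$ for all $\ell,\sigma$. For a $\lambda$-Lipschitz function $g:[0,1]^n\to[0,1]$, define

$$\hat g(S)=\max_{y\in[0,1]^n}\Big(g(y)-\lambda\max_{\ell,\sigma}\big(y_{\ell,\sigma}-\alpha_{\ell,\sigma}(S)\big)^+\Big)^+.$$

**Lemma 1.** *The function $\hat g$ is monotone and takes values in $[0,1]$. Adding one course raises it by at most $\lambda$ divided by the size of a group. If $S$ records $x$ within $\xi$, then $|\hat g(S)-g(x)|\le\lambda\xi$.*

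*Proof.* As a function of the vector $\alpha$, the formula is nondecreasing, $\lambda$-Lipschitz and $[0,1]$-valued. When $\alpha_{\ell,\sigma}=x_{\ell,\sigma}$ for all $\ell,\sigma$, the inner maximum equals $\|y-x\|$, so the formula equals $g(x)$. ∎

### The economy for Theorem 1

Set

$$\kappa=400k,\quad L=4K,\quad W=16K\kappa,\quad H=KW/\lambda,\quad M=8KW.$$

Let $n$ be the largest even integer with $M+4nKW\le m$. Then $n\ge m/(25600K^2k)-4$, which is large if $a$ is small. Cohort sizes are built from

$$\Delta=4m^4,\qquad R=4LW\Delta,\qquad Q=6nKWR.$$

**Courses.** There is a set $Z$ of $M$ *tokens*; write $z(C)=|C\cap Z|$. For each triple $j=(\ell,t,\sigma)$ with $t\in\{1,\dots,K\}$, there are two blocks $X_j$ and $Y_j$ of $W$ courses each. Indicator group $(\ell,\sigma)$ is $\bigcup_tX_{(\ell,t,\sigma)}$. Any remaining courses are worthless to everyone.

**Gates.** A *gate* is a cohort of identical students. It is described by a set $I$ of input courses, a disjoint set $O$ of output courses, a monotone function $h$ on subsets of $I$, a sign $\chi$, and a threshold $\theta$. Writing $\rho(C)=z(C)+h(C\cap I)$, its utility is

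$$u(C)=\rho(C)+\mathbf 1\{C\cap O\ne\emptyset\}\cdot\min\Big\{100,\ \tfrac12\big(\chi\,(\rho(C)-M/2-\theta)\big)^+\Big\}.$$

We call the second term the *bonus*. Each triple $j=(\ell,t,\sigma)$ has two gates:

| Gate | $I$ | $O$ | $h(S)$ | $\chi$ | $\theta$ | Students |
|---|---|---|---|---|---|---|
| Reader $j$ | all indicators | $Y_j$ | $H\hat F_\ell(S)$ | $\sigma$ | $Ht/K$ | $R$ |
| Relay $j$ | $Y_j$ | $X_j$ | $200\lvert S\rvert$ | $+1$ | $170W$ | $Q$ |

In both cases $0\le h\le KW=M/8$. By Lemma 1, one course changes a reader's $h$ by at most $1$. With $C\cap O$ held fixed, $u$ increases in $\rho$ with slope between $1/2$ and $3/2$.

**Ladders and anchors.** Each gate has a *ladder* of $L$ further cohorts with $2\Delta$ students each. Cohort $r\in\{1,\dots,L\}$ has utility $z(C)+(r/L)h(C\cap I)$, and we also call $I$ its set of inputs. All remaining students are *anchors*, with utility $z(C)$.

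Since $4L\Delta\le R\le m\Delta$ and $Q\le\frac32m^2\Delta$, the number of students who are not anchors is

$$2nK(R+Q+4L\Delta)\le4nKm^2\Delta\le m^7\le N/M.$$

**Capacities.** Each token has $\lfloor N/2\rfloor$ seats. Every other course $c$ has $n_c+4\Delta$ seats, where $n_c$ is the number of students who have $c$ as an input. Capacities do not depend on $F$.

**Rankings.** Students rank bundles by utility. They break ties in favor of fewer courses, and then by a fixed order. The proof uses only two properties of these rankings. A bundle with higher utility is strictly preferred, and dropping a course without changing utility gives a weakly preferred bundle. Both also hold if ties are left unbroken, in which case preferences are monotone.

One course changes any utility by at most $300$. Thus an allocation that bounds envy by $k$ courses satisfies

$$u_i(C_{i'})\le u_i(C_i)+\kappa\quad\text{for all students }i,i'.\tag{1}$$

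## Appendix B: Omitted Proofs

### PROOF OF PROPOSITION 1

Part 1 is immediate, since each student names one bundle and could have chosen the empty one.

For part 2, ask every student to list all bundles in order. By Theorems 1 and 3 of Budish (2011), there are prices $p\ge0$, budgets and an allocation with the following properties. Each student receives her favorite affordable bundle, and envy is bounded by one course. No course is oversubscribed by more than $m/2$, and no course with a positive price is undersubscribed by more than $m/2$.

Let $q'_c$ be the enrollment of $c$ if $p_c>0$, and the larger of the enrollment and $q_c$ otherwise. Every bundle that a student prefers to her own costs strictly more. A Pareto improvement would therefore cost more than $p\cdot q'$, so it is infeasible under $q'$.

For part 3, the certificate consists of the allocation, $q'$, and prices $p\ge0$ that vanish on courses with empty seats. Each student checks her envy, and checks that $p(C)\ge p(C_i)+1$ whenever $C\succ_iC_i$. A multiple of the prices above satisfies these inequalities. Their coefficients lie in $\{0,\pm1\}$, so a vertex of the solution set has polynomial length. ∎

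### PROOF OF THEOREM 1

Fix an allocation of the economy in Appendix A that satisfies (1) and is nearly efficient with capacities $q'$. Write $z_i=z(C_i)$. We first derive approximate supporting prices. We then use them to determine each gate's welfare and the prices of its outputs, and finally recover a fixed point.

**Step One: Prices**

**Lemma 2.** *Every student has $M/3\le z_i\le2M/3$, and every anchor has $|z_i-M/2|\le2\kappa$. Moreover, there are prices $p\ge0$ and a set of "regular" students, containing all but at most $\Delta$ students, such that:*

- *(a) A course has price at most $1/m$ if it has more than $\Delta$ empty seats, or if a regular student holds it and can drop it without changing her utility.*
- *(b) Suppose a regular student holds $z$ tokens and a set $S$ of other courses. If $z'\in\{0,\dots,M\}$ tokens and a set $S'$ of other courses give her strictly higher utility, then $z'+p(S')\ge z+p(S)-37$.*

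*Proof.* Every utility lies between $z(C)$ and $z(C)+KW+100$. By (1), any two students' token holdings therefore differ by at most $KW+100+\kappa\le M/7$. The mean holding $\bar z$ is at most $M(N/2+m)/N\le M/2+1$. Hence $z_i\le2M/3$ for all $i$.

*Separation.* Let $V_i\subseteq\{0,1\}^m$ consist of the bundles that $i$ weakly prefers to $C_i$. We claim that no $y\in\sum_i\operatorname{conv}V_i$ satisfies $y_c\le q'_c-m-1$ for all $c$.

Suppose one does. By the Shapley–Folkman lemma (Starr, 1969), $y=\sum_iy^i$ with $y^i\in\operatorname{conv}V_i$ for all $i$, and with $y^i\in V_i$ for all but at most $m$ students. Give those exceptional students their original bundles. Everyone weakly prefers the resulting allocation, and every course has a free seat. Giving one anchor the bundle $Z$ then yields a Pareto improvement, a contradiction.

The separating hyperplane theorem now gives $p\ge0$ with $p(\mathcal C)=1$ and

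$$\sum_i\min_{C\in V_i}p(C)\ge p\cdot q'-m-1.$$

Let $e_i=p(C_i)-\min_{C\in V_i}p(C)\ge0$, and let $f_c\ge0$ be the number of empty seats in $c$ under $q'$. Then

$$\sum_ie_i+\sum_cp_cf_c\le m+1.\tag{2}$$

Put $\eta=1/(2m^3)$ and call $i$ regular if $e_i\le\eta$. By (2), at most $\Delta$ students are irregular, and $f_c>\Delta$ implies $p_c\le\eta$.

*Scale.* We show that $p(Z)\ge1/(2m)$. Some course $c$ has $p_c\ge1/m$, and we may assume it is not a token. It has at most $\Delta$ empty seats, so it has at least $3\Delta-m>\Delta$ holders. Let $i$ be a regular holder. The bundle $(C_i\setminus\{c\})\cup Z$ gives her utility at least $M>2M/3+KW+100\ge u_i(C_i)$. Thus $p(Z)\ge p_c-\eta\ge1/(2m)$.

Rescale prices, and with them the $e_i$, so that $p(Z)=M$. The factor is at most $2m^2$. The threshold $\eta$ becomes at most $1/m$, which proves (a). The left side of (2) becomes at most $4m^3$.

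*Token prices.* Let $P(z)$ be the price of the $z$ cheapest tokens. This function is convex, with $P(0)=0$ and $P(M)=M$. Put $T=3M/4$. Every student gains by replacing her tokens with the $z_i+1\le T$ cheapest ones, so

$$p(C_i\cap Z)\le P(z_i+1)+e_i\le(z_i+1)P(T)/T+e_i.$$

Summing over students and adding the value of empty token seats gives

$$M(N/2-m-1)\le N(\bar z+1)P(T)/T+4m^3.$$

Since $N\ge m^8$, it follows that

$$M/2-1\le(\bar z+1)P(T)/T.\tag{3}$$

As $P(T)\le T$, (3) gives $\bar z\ge M/2-2$, and so $z_i\ge M/3$ for all $i$. Anchors make up at least a fraction $1-1/M$ of the students, so their mean holding is within $1$ of $\bar z$. By (1), their holdings differ by at most $\kappa$. Each therefore holds within $\kappa+3\le2\kappa$ of $M/2$ tokens.

As $\bar z\le M/2+1$, (3) also gives $P(T)/T\ge1-6/M$, so $T-P(T)\le9/2$. The function $z-P(z)$ is concave and vanishes at $0$ and $M$. Its maximum is thus at most four times its value at $T$, hence at most $18$. So $p(A)\ge|A|-18$ for every $A\subseteq Z$. Applying this to $Z\setminus A$ gives $p(A)\le|A|+18$. These two bounds, together with $e_i\le1/m$, prove (b). ∎

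**Step Two: Welfare of a Gate**

For a gate with inputs $I$ and function $h$, and any real $\tau$, define

$$\Phi(\tau)=\max_{S\subseteq I}\{\tau h(S)-p(S)\}.$$

This function is nondecreasing and $KW$-Lipschitz, and $\Phi(0)=0$. We call $\Phi(1)$ the gate's *surplus*.

**Lemma 3.** *The bundle $C$ of any student in a gate satisfies $|\rho(C)-M/2-\Phi(1)|\le2W/3$.*

*Proof.* Write $\tau_r=r/L$. Let $C^0$ be the bundle of a regular anchor. For $r=1,\dots,L$, let $C^r$ be the bundle of a regular student in cohort $r$ of the gate's ladder. Put $h_r=h(C^r\cap I)$. The holder of $C^r$ has utility $U_r=z(C^r)+\tau_rh_r$.

Take any $S\subseteq I$. This student strictly gains if her inputs are replaced by $S$ and her number of tokens by the least integer exceeding $z(C^r)+\tau_r(h_r-h(S))$. That integer lies in $[0,M]$, because $M/3\le z(C^r)\le2M/3$ and $0\le h\le M/8$. Lemma 2(b) therefore gives

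$$\tau_rh_r-p(C^r\cap I)\ge\Phi(\tau_r)-38.$$

Consequently $\Phi(\tau)\ge\Phi(\tau_r)+(\tau-\tau_r)h_r-38$ for all $\tau$. Taking $\tau=\tau_{r-1}$ and $\tau=\tau_{r+1}$ yields

$$\Phi(\tau_r)-\Phi(\tau_{r-1})-38\le h_r/L\le\Phi(\tau_{r+1})-\Phi(\tau_r)+38.$$

Applying (1) in both directions between consecutive students gives

$$h_r/L-\kappa\le U_{r+1}-U_r\le h_{r+1}/L+\kappa.$$

Combine the last two displays and sum over $r=0,\dots,L-1$:

$$\Phi(\tau_{L-1})-\Phi(\tau_{-1})-L(\kappa+38)\le U_L-U_0\le\Phi(\tau_{L+1})-\Phi(\tau_1)+L(\kappa+38).$$

Since $\Phi(\tau_{-1})\le0\le\Phi(\tau_1)$ and $KW/L=L\kappa=W/4$, we obtain

$$|U_L-U_0-\Phi(1)|\le KW/L+L(\kappa+38)\le0.53W.$$

The last cohort of the ladder has utility $\rho$, and the gate's utility lies between $\rho$ and $\rho+100$. So (1) gives $|\rho(C)-U_L|\le\kappa+100$. Also $|U_0-M/2|\le2\kappa$ by Lemma 2. The total error is at most $0.53W+3\kappa+100\le2W/3$. ∎

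**Step Three: Outputs of a Gate**

Call a block *cheap* if all its courses cost at most $1/m$, and *expensive* if all cost at least $60$.

**Lemma 4.** *If $\chi(\Phi(1)-\theta)\le-W$, the gate's output block is cheap. If $\chi(\Phi(1)-\theta)\ge W$, it is expensive.*

*Proof.* In the first case, Lemma 3 shows that every student in the gate has zero bonus. Each $c\in O$ is an output of this gate only. So any holder who does not have $c$ as an input can drop it without changing her utility. As $q'_c\ge n_c+3\Delta$, either more than $\Delta$ seats are empty or more than $\Delta$ belong to such holders. In the latter event one of these holders is regular. Lemma 2(a) gives $p_c\le1/m$ either way.

In the second case, every student in the gate has $\chi(\rho-M/2-\theta)\ge W/3\ge300$. Towards a contradiction, suppose some $c\in O$ costs less than $60$. A student in the gate who holds no output would gain by giving up $99$ tokens for $c$, since she would then receive the full bonus of $100$. If she were regular, Lemma 2(b) would give $p_c\ge62$. Hence every regular student in the gate holds an output. We show that there are too few seats for this.

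Suppose the gate is a relay. Each of its outputs $c'$ has $n_{c'}=2nK(R+2L\Delta)\le4nKR$. Together its outputs have at most $W(4nKR+5\Delta)\le5nKWR<Q-\Delta$ seats, a contradiction.

Suppose the gate is reader $j$, and let $c'\in Y_j$ be held by one of its regular students. She would gain by exchanging $c'$ for $101$ tokens, so $p_{c'}\le138$. A regular student of relay $j$ who lacked $c'$ would gain by giving up $199$ tokens for it, which would imply $p_{c'}\ge162$. So at least $Q-\Delta$ relay students hold $c'$. Since $q'_{c'}\le Q+2L\Delta+5\Delta$, at most $(2L+6)\Delta$ seats remain. Thus at most $W(2L+6)\Delta<R-\Delta$ regular students of the reader hold an output, again a contradiction. ∎

**Step Four: The Fixed Point**

All readers with the same $\ell$ have the same surplus, which lies in $[0,H]$. Write it as $Hx_\ell$. This defines a point $x\in[0,1]^n$.

If $Y_j$ is cheap, relay $j$ has surplus at least $200W-1$, so $X_j$ is expensive by Lemma 4. If $Y_j$ is expensive, the relay has surplus at most $140W$, so $X_j$ is cheap. Applying Lemma 4 to reader $j=(\ell,t,\sigma)$ and using $W/H=\lambda/K$, we find

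$$\sigma(x_\ell-t/K)\ge\lambda/K\ \Longrightarrow\ X_j\text{ is cheap},$$

$$\sigma(x_\ell-t/K)\le-\lambda/K\ \Longrightarrow\ X_j\text{ is expensive}.$$

In group $(\ell,\sigma)$, therefore, at least $Kx_{\ell,\sigma}-\lambda-1$ blocks are cheap, and at most $Kx_{\ell,\sigma}+\lambda+1$ blocks are not expensive. Let $\underline S$ be the union of the cheap indicator blocks, and let $\overline S\supseteq\underline S$ be the union of those that are not expensive. Both sets record $x$ within $\xi=(\lambda+1)/K$.

The set $\underline S$ costs at most $1$. A course in an expensive block costs at least $60$ and adds at most $1$ to a reader's $h$, so it belongs to no surplus-maximizing set. Hence

$$H\hat F_\ell(\underline S)-1\le Hx_\ell\le H\hat F_\ell(\overline S).$$

By Lemma 1,

$$\|F(x)-x\|\le\lambda\xi+1/H\le(\lambda+1)\xi.\tag{4}$$

**Step Five: Communication**

Take a mechanism as in the theorem. Each student's ranking depends on at most one coordinate function of $F$. Alice and Bob can therefore run the mechanism by exchanging one bit per answer, and both learn the allocation. With probability at least $2/3$, Steps One to Four apply to it.

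For each $\ell$, the player who knows $F_\ell$ takes the bundle $C$ of one student in a reader for coordinate $\ell$ and computes $(\rho(C)-M/2)/H$. By Lemma 3, this number is within $\lambda/K$ of $x_\ell$. The player announces the nearest point $x'_\ell$ of $\{0,1/K,\dots,1\}$. Then $\|x'-x\|\le\xi$, and (4) gives

$$\|F(x')-x'\|\le2(\lambda+1)\xi\le\varepsilon.$$

By the Result in Appendix A, the mechanism costs at least $2^{a_0n}-n\lceil\log_2(K+1)\rceil$. Since $n\ge m/(25600K^2k)-4$, this is at least $2^{am/k}$ for a small enough constant $a$ and all $m\ge k/a$. ∎

*Remark.* To add dorms, represent each ranking by a function $v_i$ within $1/2$ of $u_i$, and let total utility be $v_i(C)+w_i(d)$ for any known $w_i$ with values in $[0,99k]$. Joint efficiency implies efficiency of the course allocation. Bounding envy by $k$ courses still implies (1), because $300k+1+99k\le\kappa$. The proof is then unchanged.

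### PROOF OF PROPOSITION 2

Call a bundle *acceptable* to $i$ if she weakly prefers it to her maximin share. Let $r_i(C)\in\{1,\dots,2^m\}$ be the rank of $C$, with higher numbers better. Consider the linear program that chooses a lottery over acceptable bundles for each student to maximize total expected rank, subject to expected enrollments being at most $q$. It is feasible, since each student can draw uniformly from the $N$ bundles of her own maximin division.

The dual has variables $y_i$ and $p_c\ge0$, with constraints $y_i+p(C)\ge r_i(C)$ for all $i$ and acceptable $C$. A student can check her own constraints and report a violated one in $O(m)$ bits. The ellipsoid method (Grötschel, Lovász and Schrijver, 1988, Chapter 6) therefore finds optimal dual prices and a basic optimal primal solution after polynomially many answers.

A basic solution has at most $N+m$ positive variables, so at most $m$ students have nondegenerate lotteries. Give each student any bundle $C_i$ in her support. Each enrollment changes by at most $m$. By complementary slackness, courses with positive prices were full before rounding, and $C_i$ maximizes $r_i(C)-p(C)$ among acceptable bundles. Every bundle that $i$ prefers to $C_i$ is acceptable, so it costs strictly more. Near efficiency follows as in Proposition 1. ∎

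### PROOF OF THEOREM 2

Let $n$ be the largest even integer with $2nK+3\le m$, and let $F$ be as in Appendix A. Put $\gamma=1/(8nK)$. Let $\mu>0$ be small enough that every term written $O(n\mu)$ below has absolute value at most $\gamma/K$; the implied constants do not depend on $F$. We rescale utilities to $[0,1]$ at the end.

**Step One: The Economy**

There is a good dorm with capacity $1/4$, and another dorm with capacity $1$ and utility $0$. Three *clock* courses have capacities $1/2$, $3/4$ and $3/4+\gamma$. Indicator group $(\ell,\sigma)$ consists of $K$ courses, numbered $t=1,\dots,K$. Course $t$ has capacity $\mu t/K$ if $\sigma=-1$, and $\mu t/(2K)$ if $\sigma=+1$. Any other courses are worthless.

Let $b(C)$ be the number of clocks in $C$. Define $g_\ell(x)=(1+x_\ell-F_\ell(x))/2$, which is $\lambda$-Lipschitz with values in $[0,1]$. For each $\ell$ there is a cohort of mass $\mu$. It values the good dorm at $40-42\gamma$ and has

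$$v_\ell(C)=10\,b(C)-\frac{\mu|C|}{m}+\begin{cases}\mu\,\alpha_{\ell,-1}(C)&\text{if }b(C)=3,\\ \mu\,\alpha_{\ell,+1}(C)&\text{if }b(C)=2,\\ \hat g_\ell(C)&\text{if }b(C)=1,\\ 0&\text{if }b(C)=0.\end{cases}$$

Two large cohorts each have mass $(1-n\mu)/2$ and course utility $10\,b(C)-\mu|C|/m$. The first values the good dorm at $1$, and the second values it at $200$.

**Step Two: Availability**

Fix a $(\gamma/K)$-equilibrium, and let $x_\ell$ be the fraction of cohort $\ell$ that sends High. Measure time in the course market by the mass of students served. Everyone takes every available clock, so the clocks run out at times $1/2$, $3/4$ and $3/4+\gamma$.

At any profile, sending High rather than Low raises the probability of getting the first clock by at least $1/2$, and lowers that of no clock. Sending Low raises the probability of getting the good dorm by at least $1/4$. The first large cohort therefore sends High and the second sends Low. So the mass sending High is $1/2+O(n\mu)$.

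Before time $1/2$, students of cohort $\ell$ take everything available in group $(\ell,-1)$, and no other indicators. Their mass is $\mu(x_\ell+O(n\mu))$. Between times $1/2$ and $3/4$, students of cohort $\ell$ do the same with group $(\ell,+1)$. Their mass is $\frac\mu2(1-x_\ell+O(n\mu))$. The large cohorts never take indicators.

During the window from $3/4$ to $3/4+\gamma$, the students served from the $n$ small cohorts have total mass at most $3n\mu\gamma=3\mu/(8K)$. Thus course $t$ of group $(\ell,\sigma)$ is available throughout the window if $t/K\ge1-x_{\ell,\sigma}+1/K$. It is gone before the window if $t/K\le1-x_{\ell,\sigma}-1/K$.

At every moment of the window, the available set therefore records $x$ within $2/K$. By Lemma 1, a student of cohort $\ell$ who is served then receives course utility within $2\lambda/K+\mu$ of $10+g_\ell(x)$.

**Step Three: Incentives**

For cohort $\ell$, High yields $30+O(n\mu)$. Up to errors of $O(n\mu)$, Low gives two clocks with probability $1/2$, a place in the window with probability $2\gamma$, no clocks otherwise, and the good dorm with probability $1/2$. Its payoff is thus within $4\gamma\lambda/K+O(n\mu)$ of

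$$10+2\gamma\big(10+g_\ell(x)\big)+20-21\gamma=30+\gamma\big(x_\ell-F_\ell(x)\big).$$

If $x_\ell>0$, then High is within $\gamma/K$ of optimal, so $x_\ell-F_\ell(x)\le(4\lambda+2)/K$. The same inequality is trivial if $x_\ell=0$. The symmetric argument for Low bounds $F_\ell(x)-x_\ell$. Hence $\|F(x)-x\|\le(4\lambda+2)/K\le\varepsilon$.

Each cohort's utility depends on at most one coordinate function of $F$. Alice and Bob can therefore run any procedure that finds a $(\gamma/K)$-equilibrium and read $x$ from its output. Such a procedure costs at least $2^{a_0n}$. Finally, all utilities lie in $[-1,231]$, while $\gamma/K\ge1/(4Km)$ and $n\ge m/(2K)-3$. Rescaling utilities to $[0,1]$ and choosing $a'$ small completes the proof. ∎
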